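# On the Structural Hardness of Disjunctive Answer Set Programming: A Short Proof Without Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hecher and Kiesel showed that, under the Exponential Time Hypothesis (ETH), consistency of disjunctive programs requires double-exponential time in feedback vertex size, treedepth, and distance to almost paths. They showed the same for pathwidth, cliquewidth, bandwidth, and cutwidth, even with at most three atoms per rule. We derive all of these bounds, for both the primal and the incidence graph, from one program with three rule schemata. The clauses of a formula are named by the proper subsets of a small set of atoms, so that the minimality test inspects every clause. No saturation is needed, and no decomposition of the input is computed.

## Introduction

In Answer Set Programming (ASP), a problem is described by rules, and its solutions are the answer sets of these rules. Deciding whether a disjunctive program has an answer set is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Small treewidth helps, but only at a double-exponential price (Jakl, Pichler, and Woltran 2009). The main result of Hecher and Kiesel (2024) is that, under ETH, this price must be paid for a whole range of other structural measures.

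Their proof translates formulas into fully tight programs and compresses those by two reductions, one guided by a feedback vertex set and one by an annotated tree decomposition. Both guess three binary pointers with their values, synchronize them with the atoms, and quantify over them by saturation. Almost paths, bandwidth, and cutwidth each need a further modification. This raises two questions.

- Can subset-minimality do the work of the pointers and of saturation directly?
- Can one construction serve all the measures?

**Contributions.** We answer both questions positively. Theorem numbers of Hecher and Kiesel refer to their extended version.

- Three rule schemata give the ETH bounds for feedback vertex size, treedepth, and distance to almost paths (Theorem 1; their Theorems 3–5). As in their statements, rule size is unrestricted. Our bounds also hold for the primal graph, where their argument has to leave one rule out.
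- Adding definitions to the same program gives the ETH bounds for pathwidth, cliquewidth, bandwidth, and cutwidth of programs with at most three atoms per rule (Theorem 2; their Theorems 6–8).

These two theorems make up the main result, and their proofs assume nothing but ETH. They bypass the compression lemmas of Hecher and Kiesel, which we neither use nor reprove. Independently, Theorem 3 recovers their kernel and their single-exponential algorithm for vertex covers of the primal graph.

**Related Work.** Addressing $m$ clauses by $\log m$ universal bits, with one term per literal occurrence, is due to Lampis and Mitsou (2017). Our Rules (2) are a version of their gadget. For quantified formulas, Grigorjew and Lampis (2026) develop that gadget further, and Fichte et al. (2023) prove bounds for feedback vertex size and treedepth. The usual way to carry universal variables into ASP is saturation (Eiter and Gottlob 1995), which takes two atoms per variable, a saturation atom, and rules connecting them. Our observation is that all of this can be dropped once the all-ones address is left unused.

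The remaining tools are standard. We limit variable occurrences as Tovey (1984) does. We shorten rules by definitions in the style of Tseitin (1968), in the form given for programs by Pearce et al. (2002). Replacing a global atom by a chain of copies is a device that Hecher and Kiesel use as well.

## Preliminaries

**Answer Set Programming.** A *rule* $r$ has the form
$$a_1\vee\dots\vee a_h\leftarrow a_{h+1},\dots,a_m,\neg a_{m+1},\dots,\neg a_n$$
with distinct atoms, which form its head $H_r$, positive body $B^+_r$, and negative body $B^-_r$. A set $M$ of atoms *violates* $r$ if $B_r^+\subseteq M$ and $M\cap(H_r\cup B_r^-)=\emptyset$. It is a *model* of a program $\Pi$ if it violates no rule of $\Pi$. The *reduct* $\Pi^M$ consists of the rules with $B^-_r\cap M=\emptyset$, stripped of their negative bodies. An *answer set* is a set $M$ that is a minimal model of $\Pi^M$ (Gelfond and Lifschitz 1991), and $\Pi$ is *consistent* if it has one. A program is *normalized* if each rule has at most three atoms.

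**Observation 1.** *If $P$ has no negation, then the answer sets of $P\cup\{\leftarrow\neg q\mid q\in Q\}$ are the minimal models of $P$ that contain $Q$.*

Indeed, the reduct under $M$ is $P$ if $Q\subseteq M$, and otherwise it contains the empty rule, which has no model.

**Graphs and Measures.** The *primal graph* $\mathcal G_\Pi$ joins two atoms if they share a rule. The *incidence graph* $\mathcal I_\Pi$ joins each rule to its atoms. We use the following measures.

- A *feedback vertex set* (FVS) is a vertex set whose removal leaves a forest. It is *sparse* if any two atoms outside it share at most one rule.
- *Treedepth* is the least height, counted in vertices, of a rooted forest on the vertex set in which every graph edge joins a vertex to one of its ancestors.
- An *almost path* is a path with at most one extra leaf attached to each vertex. The *distance to almost paths* is the least number of vertices whose removal leaves only such components.
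- *Bandwidth* and *cutwidth* are the minimum, over all linear orders of the vertices, of the greatest edge length and of the greatest number of edges crossing a gap, respectively.
- *Pathwidth* and *cliquewidth* are defined as usual.

**Formulas.** ETH (Impagliazzo, Paturi, and Zane 2001) rules out deciding satisfiability of 3-CNF formulas with $n$ variables in time $2^{o(n)}$. Call a CNF formula *prepared of order $d\ge2$* if it has exactly $2^d-1$ clauses, each variable occurs at most three times, and each literal occurs at most twice.

A 3-CNF formula with $n$ variables can be turned in polynomial time into an equisatisfiable prepared formula of order $O(\log n)$. First delete repeated clauses, which leaves $O(n^3)$ clauses. Next replace the $s\geq 2$ occurrences of each repeated variable by fresh variables $z_1,\dots,z_s$, and add the implications $z_1\to z_2,\dots,z_s\to z_1$. Finally add unit clauses over fresh variables until the number of clauses first has the required form.

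## Minimality Inspects Every Clause

**The Reduction.** Let $F$ be prepared of order $d$, and let $Q$ be a set of $d$ fresh atoms. Index the clauses of $F$ as $C_J$, where $J$ ranges over the $2^d-1$ proper subsets of $Q$. We treat the literals $x$ and $\bar x$ as atoms. An *assignment* is a set containing exactly one of $x,\bar x$ for each variable $x$. The program $\Pi_F$ is

$$
\begin{aligned}
x\vee\bar x&\leftarrow &&\text{for each variable }x, &&(1)\\
\textstyle\bigvee(Q\setminus J)&\leftarrow J,\ \ell &&\text{for each }J\subsetneq Q\text{ and }\ell\in C_J, &&(2)\\
&\leftarrow\neg q &&\text{for each }q\in Q. &&(3)
\end{aligned}
$$

Rule (2) says that if $\ell$ is true, then the set of true atoms in $Q$ is not $J$. Thus $Q$ can shrink to $J$ only if clause $C_J$ is false.

**Example 1.** Let $Q=\{p,q\}$, $C_\emptyset=\{x,y\}$, $C_{\{p\}}=\{\bar x,y\}$, and $C_{\{q\}}=\{\bar x,\bar y\}$. Rules (2) are
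$$p\vee q\leftarrow x;\quad p\vee q\leftarrow y;\quad q\leftarrow p,\bar x;\quad q\leftarrow p,y;\quad p\leftarrow q,\bar x;\quad p\leftarrow q,\bar y.$$
The only answer set is $\{\bar x,y,p,q\}$. The candidate $\{x,y,p,q\}$ falsifies $C_{\{q\}}$, and accordingly its reduct has the smaller model $\{x,y,q\}$.

**Results.** We show correctness first and then read off the structure.

**Lemma 1 (Correctness).** *The answer sets of $\Pi_F$ are exactly the sets $A\cup Q$, where $A$ is an assignment satisfying $F$.*

*Proof.* Let $P$ consist of Rules (1) and (2). By Observation 1, we must find the minimal models of $P$ that contain $Q$. A model of $P$ contains $x$ or $\bar x$ for each variable $x$. If it contains both, dropping one leaves a model, since literals occur in no head of (2). So the only candidates are the sets $A\cup Q$ with $A$ an assignment. Each is a model of $P$, because the heads of (2) are nonempty subsets of $Q$.

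By (1), a model properly contained in $A\cup Q$ has the form $A\cup J$ with $J\subsetneq Q$. The set $A\cup J$ violates the rule for $J'$ and $\ell$ iff $\ell\in A$, $J'\subseteq J$, and $J\cap(Q\setminus J')=\emptyset$, that is, iff $\ell\in A$ and $J'=J$. Hence $A\cup J$ is a model iff $A$ falsifies $C_J$. Therefore $A\cup Q$ is minimal iff $A$ satisfies every clause. ∎

**Lemma 2 (Structure).** *In both $\mathcal G_{\Pi_F}$ and $\mathcal I_{\Pi_F}$, the set $Q$ is a sparse FVS, its removal leaves almost paths whose underlying paths have at most four edges, and the treedepth is at most $d+3$.*

*Proof.* Only Rules (1) contain two atoms outside $Q$. This gives sparsity and shows that $\mathcal G_{\Pi_F}-Q$ is the matching formed by the pairs $\{x,\bar x\}$.

In $\mathcal I_{\Pi_F}-Q$, Rules (3) are isolated vertices. Every other component is a path $x,g,\bar x$, where $g$ is a rule of type (1), with at most two rules of type (2) attached as leaves to each end. Extend the path by one leaf at each end that has one. This exhibits the component as an almost path. Rooted at $g$, it has height at most three.

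For treedepth, arrange $Q$ in a chain and hang the rooted components below it. ∎

**Theorem 1 (FVS/Treedepth LB).** *Let $k$ be the feedback vertex size, the sparse feedback vertex size, the treedepth, or the distance to almost paths, of either $\mathcal G_\Pi$ or $\mathcal I_\Pi$. Under ETH, no algorithm decides consistency of disjunctive programs $\Pi$ in time $2^{2^{o(k)}}\cdot\mathrm{poly}(|\mathrm{at}(\Pi)|)$. For almost paths, this holds even if the paths have at most four edges.*

*Proof.* Given a 3-CNF formula with $n$ variables, compute in polynomial time an equisatisfiable prepared formula $F$ of order $d=O(\log n)$, and then $\Pi_F$. By Lemma 1, $\Pi_F$ is consistent iff $F$ is satisfiable. By Lemma 2, $k=O(d)$. The assumed algorithm would thus decide 3-SAT in time $2^{2^{o(\log n)}}\cdot\mathrm{poly}(n)\le 2^{n^{o(1)}}$, contradicting ETH. ∎

## Definitions Make the Program Narrow

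The rules of $\Pi_F$ may be long, and the atoms of $Q$ occur throughout the program. One operation removes both obstacles. For atoms $a,a'$ and a fresh atom $y$, consider the following *definitions*.

| Definition | Rules |
|---|---|
| $y\equiv a$ | $y\leftarrow a;\quad a\leftarrow y$ |
| $y\equiv a\wedge a'$ | $y\leftarrow a,a';\quad a\leftarrow y;\quad a'\leftarrow y$ |
| $y\equiv a\vee a'$ | $y\leftarrow a;\quad y\leftarrow a';\quad a\vee a'\leftarrow y$ |

To *abbreviate* is to add a definition and, in any chosen old rules, write $y$ for the defined expression. In the three cases, that expression is $a$ in a head or body, the pair $a,a'$ in a body, and $a\vee a'$ in a head.

**Lemma 3 (Abbreviation).** *If $P'$ arises from a program $P$ without negation by abbreviating, then $M\mapsto M\setminus\{y\}$ is a bijection from the minimal models of $P'$ to those of $P$.*

*Proof.* The added rules state exactly that $y$ has the truth value of the defined expression. Given this, each rewritten rule is equivalent to its original. So the map is a bijection between the models of $P'$ and those of $P$. It preserves inclusion, and so does its inverse, because the defined expression is monotone. ∎

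**The Reduction.** Let $x_1,\dots,x_N$ be the variables of $F$. Say that a rule of type (2) *belongs to* $x_i$ if its literal is $x_i$ or $\bar x_i$. At most three rules belong to each variable. We keep Rules (3) and transform Rules (1) and (2) by two rounds of abbreviations.

1. *Copy.* Write $q_1=q$ for $q\in Q$. For $i=2,\dots,N$ and each $q\in Q$, define $q_i\equiv q_{i-1}$, and write $q_i$ for $q_{i-1}$ in the rules belonging to $x_i,\dots,x_N$. Afterwards, the rules belonging to $x_i$ use the copy $Q_i=\{q_i\mid q\in Q\}$ in place of $Q$.
2. *Split.* While some rule has more than three atoms, choose two atoms in its body or two in its head, and abbreviate them in that rule. Each rule of type (2) has $d+1$ atoms and so takes $d-2$ steps. No other rule needs splitting.

The resulting program $\Pi'_F$ is normalized and computable in polynomial time.

**Results.** By Lemma 3 and Observation 1, $\Pi'_F$ is consistent iff $\Pi_F$ is. A single vertex order bounds all four widths.

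**Lemma 4 (Width).** *The pathwidth, cliquewidth, bandwidth, and cutwidth of $\mathcal G_{\Pi'_F}$ and $\mathcal I_{\Pi'_F}$ are $O(d)$.*

*Proof.* Partition the atoms and rules into blocks $V_1,\dots,V_N$, and put $V_0=\emptyset$. Block $V_i$ contains:

- the atoms $x_i,\bar x_i$ and their rule of type (1);
- the atoms of $Q_i$ with their definitions, or with Rules (3) if $i=1$;
- the shortened rules belonging to $x_i$, with the atoms and definitions introduced to split them.

A block has at most $2+d+3(d-2)\le4d$ atoms and at most $1+2d+3+9(d-2)\le11d$ rules. Every rule in $V_i$ has all its atoms in $V_{i-1}\cup V_i$. So in either graph it produces at most three edges, all inside $V_{i-1}\cup V_i$. List the vertices block by block, omitting the rules in the case of the primal graph.

- *Bandwidth.* Every edge has length less than $30d$.
- *Cutwidth.* An edge crossing the gap after a vertex of $V_i$ is produced by a rule in $V_i\cup V_{i+1}$. There are at most $66d$ such edges.
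- *Pathwidth.* The bags $V_{i-1}\cup V_i$ form a path decomposition and have size at most $30d$.
- *Cliquewidth.* Create the vertices in order, each with a label not currently in use, and join each to its earlier neighbors. Before starting $V_{i+1}$, rename the labels of $V_{i-1}$ to one reserved label. This needs at most $30d+1$ labels. ∎

**Theorem 2 (Width LB).** *Let $k$ be the pathwidth, cliquewidth, bandwidth, or cutwidth of either $\mathcal G_\Pi$ or $\mathcal I_\Pi$. Under ETH, no algorithm decides consistency of normalized disjunctive programs $\Pi$ in time $2^{2^{o(k)}}\cdot\mathrm{poly}(|\mathrm{at}(\Pi)|)$.*

*Proof.* Repeat the proof of Theorem 1 with $\Pi'_F$ in place of $\Pi_F$ and Lemma 4 in place of Lemma 2. ∎

This completes the proof of the main result.

## Vertex Cover Marks the Boundary

Removing $Q$ from $\mathcal G_{\Pi_F}$ leaves components with two vertices. For components with one vertex, the problem becomes single-exponential.

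**Theorem 3 (Vertex Cover).** *Suppose we are given a program $\Pi$ and a vertex cover $S$ of $\mathcal G_\Pi$ of size $k$.*

*(a) Consistency of $\Pi$ can be decided in time $3^k$ times a polynomial in the size of $\Pi$.*

*(b) If every rule has at most $c$ atoms, for a constant $c\ge1$, then one can compute in polynomial time a program $\Pi'$ with at most $4^c\binom kc$ atoms that is consistent iff $\Pi$ is.*

Part (b) is Theorem 1 of Hecher and Kiesel, with the running time made explicit. As in their statement, it bounds the number of atoms only, and the rules of $\Pi'$ may be longer than $c$. Part (a) improves their Corollary 3 and needs no bound on rule size. The proof is in the appendix.

## Discussion and Conclusion

A minimality test on $d$ atoms ranges over $2^d-1$ proper subsets, and each subset can be made responsible for one clause. This fact accounts for all of the double-exponential bounds above. Normalization and small width come at a constant factor in the parameter, because monotone definitions preserve minimal models.

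Two strengthenings follow at once under ETH. First, splitting without copying yields a normalized program in which the removal of $Q$ leaves components with $O(d)$ vertices. So the treedepth bound also holds for normalized programs. Second, by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), ETH excludes time $2^{o(n+m)}$ for 3-CNF formulas with $m$ clauses. Since $2^d=O(m)$ and $k\le d+3$, the bound of Theorem 1 improves to $2^{o(2^k)}\cdot\mathrm{poly}(|\mathrm{at}(\Pi)|)$.

**Future Work.** The constants in Lemma 4 are generous. It would be interesting to determine the best constant in the upper exponent for each width measure.

## Appendix: Proof of Theorem 3

Part (a) follows the pattern of backdoor evaluation (Fichte and Szeider 2015). Part (b) eliminates atoms by unfolding (Brass and Dix 1999).

Every rule contains at most one atom outside $S$. Let $\Pi_0$ be the set of rules containing none. For $a\notin S$, let $D_a$, $U_a$, and $N_a$ be the sets of rules obtained by deleting $a$ from the rules that have $a$ in the head, the positive body, and the negative body, respectively. For $T\subseteq S$, put
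$$M_T=T\cup\{a\notin S\mid T\text{ violates a rule of }D_a\}.$$

**Candidates.** An answer set $M$ with $M\cap S=T$ equals $M_T$. It contains $M_T$ because it is a model, and for any $a\in M\setminus M_T$, the set $M\setminus\{a\}$ would still be a model of $\Pi^M$.

Fix $T$. Call $T'\subseteq T$ *extendable* if some model of $\Pi^{M_T}$ contained in $M_T$ meets $S$ in $T'$. An extension of $T$ itself must contain every atom of $M_T$. Hence $M_T$ is an answer set iff $T$ is extendable and no proper subset of $T$ is. So far we have used only that a rule with a head atom outside $S$ has all its other atoms in $S$.

**Part (a).** The atoms outside $S$ share no rules, so their values can be chosen independently. Thus $T'$ is extendable iff it is a model of $\Pi_0^T$ and, for each $a\notin S$:

- (i) if $a\notin M_T$, then $T'$ is a model of $(D_a\cup N_a)^T$;
- (ii) if $a\in M_T$, then $T'$ is a model of $D_a^T$ (set $a$ false) or of $U_a^T$ (set $a$ true).

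These conditions take polynomial time to check, and there are $3^k$ pairs $T'\subseteq T\subseteq S$.

**Part (b).** If $k<c$, decide $\Pi$ by part (a) and output the empty program or the program consisting of the empty rule. Otherwise take a fresh atom $t_\sigma$ for each $\sigma\in\bigcup_aD_a$. Let $\Pi'$ consist of $\Pi_0$ and the following rules:

1. for each $\sigma$, the rule with head $t_\sigma$, positive body $B^+_\sigma$, and negative body $H_\sigma\cup B^-_\sigma$;
2. for each $a$, every rule of $D_a\cup N_a$, with $\{t_\sigma\mid\sigma\in D_a\}$ added to its negative body;
3. for each $a$, $\sigma\in D_a$, and $\tau\in U_a$, the rule whose head, positive body, and negative body are the respective unions of those of $\sigma$ and $\tau$.

To keep atoms distinct in group 3, discard a rule if its positive body meets its head or negative body, and delete head atoms that also occur in the negative body. This does not change which subsets of $T$ satisfy the reduct.

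The analysis of candidates applies to $\Pi'$, where the candidate for $T$ is $M'_T=T\cup\{t_\sigma\mid T\text{ violates }\sigma\}$. No $t_\sigma$ occurs in a positive body. So $T'\subseteq T$ is extendable for $\Pi'$ iff $T'\cup(M'_T\setminus S)$ is a model of the reduct.

This set always satisfies the reduct of group 1. Group 2 expresses condition (i). For each $a$, group 3 expresses that $T'$ is a model of $D_a^T$ or of $U_a^T$. This is condition (ii) if $a\in M_T$, and it follows from (i) otherwise. Hence, for every $T$, the same sets are extendable for $\Pi$ and $\Pi'$. So one program is consistent iff the other is.

Finally, each $\sigma$ is a rule with fewer than $c$ atoms, all from $S$. Since $k\ge c$, we have $\binom ki\le\binom kc\binom ci$ for $i\le c$, and in particular $k\le3^c\binom kc$. Therefore
$$|\mathrm{at}(\Pi')|\le k+\sum_{i<c}3^i\binom ki\le\binom kc\sum_{i\le c}3^i\binom ci=4^c\binom kc.\qquad∎$$
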